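# A short proof of the geometrical characterization of optimal locations with respect to demand sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the location of one facility so as to minimize a monotone norm of its distances to finitely many convex sets. Nickel, Puerto and Rodríguez-Chía described the whole set of optimal solutions by means of one family of weights and linear functionals. We give a short proof of their theorem. A single separation in a product space produces the weights and the functionals together, and the description is the equality case of two inequalities. No rule of subdifferential calculus is used, and the only result taken for granted is the Hahn–Banach theorem. The proof holds in any real vector space, for nonempty convex demand sets and distances measured by finite gauges.

**Keywords:** Location Theory, Convex Analysis, Hahn–Banach theorem.

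## 1 Introduction

In a single facility location problem one looks for a point that is close to several existing facilities. When these are convex sets, each distance is the infimum over the corresponding set, and a monotone norm combines the distances into one cost. There may be many optimal locations, so one wants to describe all of them.

Such descriptions go back to Durier and Michelot [DM85] for the Weber problem, and to Durier [Dur95] for a monotone norm of distances to points. For demand sets, the description is Theorem 3.2 of Nickel, Puerto and Rodríguez-Chía [NPRC00]. (The journal version is [NPRC03]; we follow the numbering of [NPRC00].) Their proof computes the subdifferential of the objective function. It uses a chain rule, the formulas for the subdifferential and the conjugate of an infimal convolution, and nearest points in the demand sets.

Later work has taken two routes. Boţ and Wanka [BW03] obtain optimality conditions for this problem from Fenchel–Rockafellar perturbation duality, and Wanka, Boţ and Vargyas [WBV07] recover in that way a geometrical characterization for a model with gauges. Hieu and Cuong [HC26a, HC26b] describe the solution set starting from one known solution, and [HC26b] allows general nondecreasing convex aggregating functions. They rely on Clarke's chain rule and a weak\* compactness argument. For point facilities, Cuong [Cuo26] works with a norm on the product space and needs only the chain rule for an affine map.

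How much of this machinery does the theorem of [NPRC00] require? Our aim is to show that the Hahn–Banach theorem is enough. The idea is to gather all the displacement vectors
$$(x-a_1,\dots,x-a_M),\qquad x\in X,\ a_i\in A_i,$$
into one convex set. The optimal value is the distance from the origin to this set, so one linear functional separates it from the ball of that radius. The components of the functional add up to zero. Their lengths are the weights in the theorem, and their directions are its functionals.

The ingredients are classical. The product norm appears in [NPRC00, Lemma 3.1], where it is used to prove that solutions exist, and in [Cuo26]. The separation step is minimum norm duality [Lue69]. The inequalities of our Lemma 3.1 are essentially formula (9) of [NPRC00]. Our contribution is to combine them so that they replace the subdifferential calculus and the general duality theory of the earlier proofs.

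Section 2 contains the notation and two basic facts. Section 3 proves the theorem. Section 4 specializes it to the Weber and minimax problems, and Section 5 concludes.

## 2 Basic tools and notation

Throughout, $X$ is a real vector space and $\mathcal M=\{1,\dots,M\}$. For each $i\in\mathcal M$ we are given a nonempty convex set $A_i\subseteq X$ and a *gauge* $\gamma_i$, that is, a sublinear function $X\to[0,\infty)$. In [NPRC00] the $\gamma_i$ are norms and the $A_i$ are compact, and the reader may keep that case in mind. We write
$$B_i=\{x:\gamma_i(x)\le1\},\qquad B_i^o=\{p \text{ linear on } X:\ p\le\gamma_i\}.$$
If $\gamma_i$ is a norm, $B_i^o$ is the unit ball of the topological dual of $(X,\gamma_i)$. The distance to $A_i$ and the support function of $A_i$ are
$$d_i(x)=\inf_{a\in A_i}\gamma_i(x-a),\qquad \sigma_i(p)=\sup_{a\in A_i}\langle p,a\rangle\in(-\infty,+\infty].$$
Taking the infimum over $a\in A_i$ in $\langle p,x-a\rangle\le\gamma_i(x-a)$ gives
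$$\langle p,x\rangle-\sigma_i(p)\le d_i(x)\qquad (p\in B_i^o,\ x\in X).\tag{1}$$

We also fix a *monotone norm* $\Phi$ on $\mathbb R^M$, meaning that $\Phi(s)\le\Phi(t)$ whenever $|s_i|\le|t_i|$ for all $i$. Its dual norm is $\Phi^o(\lambda)=\max\{\sum_i\lambda_it_i:\Phi(t)\le1\}$.

We use the Hahn–Banach theorem in this form: *every real-valued sublinear function on a real vector space dominates a linear functional* (apply [Rud91, Theorem 3.2] to the zero subspace). The next lemma is its standard consequence due to Mazur and Orlicz [MO53]. For a norm and $v>0$, it just separates a convex set from an open ball. We include the well-known proof, which follows Pták [Pta56]; see also [Sim08].

**Lemma 2.1** *Let $N$ be a real-valued sublinear function on a real vector space $Y$. Let $K\subseteq Y$ be nonempty and convex, and suppose that $N\ge v$ on $K$, where $v\in\mathbb R$. Then some linear functional $q$ satisfies $q\le N$ on $Y$ and $q\ge v$ on $K$.*

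**Proof:**
Put $s(y)=\inf\{N(y+\tau k)-\tau v:\tau\ge0,\ k\in K\}$. This is finite, since $\tau v\le N(\tau k)\le N(y+\tau k)+N(-y)$. It is sublinear, since $N$ is sublinear and the pairs $(\tau k,\tau v)$ form a convex cone. Take a linear $q\le s$. The choice $\tau=0$ gives $q\le N$. The choice $\tau=1$, $y=-k$ gives $\langle q,-k\rangle\le-v$. □

The theorem of [NPRC00] is phrased in terms of the conjugate $d_i^*(p)=\sup_x(\langle p,x\rangle-d_i(x))$ and the sets
$$C_i(p):=\partial d_i^*(p)=\{x\in X:\ d_i^*(r)\ge d_i^*(p)+\langle r-p,x\rangle\ \text{ for all linear } r\},$$
which are understood to be empty when $d_i^*(p)=+\infty$. The next lemma only translates this notation: $C_i(p)$ is the set where (1) is an equality.

**Lemma 2.2** *For $p\in B_i^o$, we have $C_i(p)=\{x:\langle p,x\rangle-\sigma_i(p)=d_i(x)\}$.*

**Proof:**
Writing $x=a+z$ with $a\in A_i$ gives $d_i^*(r)=\sigma_i(r)+\sup_z(\langle r,z\rangle-\gamma_i(z))$. This equals $\sigma_i(r)$ for $r\in B_i^o$ and $+\infty$ otherwise. So $x\in C_i(p)$ means that $p$ maximizes $\langle r,x\rangle-\sigma_i(r)$ over $r\in B_i^o$. The maximum is $d_i(x)$, by (1) and by Lemma 2.1 with $N=\gamma_i$, $K=x-A_i$ and $v=d_i(x)$. □

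## 3 Geometrical characterization of the optimal set

Let $\mathcal A=\{A_1,\dots,A_M\}$. We study the problem
$$F^*:=\inf_{x\in X}F(x),\qquad F(x):=\Phi(d_1(x),\dots,d_M(x)),\tag{$P_\Phi(\mathcal A)$}$$
and denote its set of optimal solutions by $M_\Phi(\mathcal A)$.

**Definition 3.1** *A triplet $(I,\lambda,p)$ is* admissible *if*

1. *$I$ is a nonempty subset of $\mathcal M$;*
2. *$\lambda\in\mathbb R^M$ satisfies $\lambda_i>0$ for $i\in I$, $\lambda_i=0$ for $i\notin I$, and $\Phi^o(\lambda)=1$;*
3. *$p=(p_i)_{i\in I}$ satisfies $p_i\in B_i^o$ and $\sum_{i\in I}\lambda_ip_i=0$.*

*Its* value *is $V=-\sum_{i\in I}\lambda_i\sigma_i(p_i)\in[-\infty,\infty)$, and its associated sets are*
$$C_I(p)=\bigcap_{i\in I}C_i(p_i),\qquad D_I(\lambda)=\Big\{x:\sum_{i\in I}\lambda_id_i(x)=F(x)\Big\}.$$

We first show that every admissible triplet gives a lower bound for $F$, and then that some triplet gives the exact bound.

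**Lemma 3.1** *An admissible triplet of value $V$ satisfies $V\le F^*$ and*
$$C_I(p)\cap D_I(\lambda)=\{x:F(x)=V\}.$$

**Proof:**
For every $x\in X$,
$$V=\sum_{i\in I}\lambda_i\big(\langle p_i,x\rangle-\sigma_i(p_i)\big)\ \le\ \sum_{i\in I}\lambda_id_i(x)\ \le\ F(x).\tag{2}$$
The three steps use $\sum_{i\in I}\lambda_ip_i=0$, inequality (1), and $\Phi^o(\lambda)=1$, in that order. Since $\lambda_i>0$ on $I$, Lemma 2.2 shows that the first inequality is an equality exactly on $C_I(p)$. By definition, the second is an equality exactly on $D_I(\lambda)$. □

**Lemma 3.2** *There is an admissible triplet of value $F^*$.*

**Proof:**
If $F^*=0$, take any $I$ and $\lambda$ satisfying conditions 1 and 2, and take $p=0$. Assume now that $F^*>0$. On $X^M$ consider
$$N(y)=\Phi(\gamma_1(y_1),\dots,\gamma_M(y_M)),\qquad K=\{(x-a_1,\dots,x-a_M):x\in X,\ a_i\in A_i\}.$$
The set $K$ is convex. Because $\Phi$ is a monotone norm, $N$ is sublinear and $N\ge F^*$ on $K$. Lemma 2.1 therefore gives linear functionals $q_1,\dots,q_M$ on $X$ such that
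$$\sum_i\langle q_i,x-a_i\rangle\ge F^*\qquad(x\in X,\ a_i\in A_i),\tag{3}$$
$$\sum_i\langle q_i,y_i\rangle\le N(y)\qquad(y\in X^M).\tag{4}$$

By (3), the linear functional $\sum_iq_i$ is bounded below on $X$, so it vanishes. Taking the infimum over the $a_i$ in (3), we obtain
$$\sum_iq_i=0,\qquad-\sum_i\sigma_i(q_i)\ge F^*.\tag{5}$$

Let $\mu_i=\sup_{b\in B_i}\langle q_i,b\rangle\ge0$, the length of $q_i$. It is finite by (4), and $q_i\le\mu_i\gamma_i$ by homogeneity. For $t\in\mathbb R^M$, put $y_i=|t_i|b_i$ in (4) and take the supremum over $b_i\in B_i$. This gives $\sum_i\mu_i|t_i|\le\Phi(t)$, so $c:=\Phi^o(\mu)\le1$. Also $c>0$, because (3) and $F^*>0$ prevent all the $q_i$ from being zero. Set
$$I=\{i:\mu_i>0\},\qquad\lambda=\mu/c,\qquad p_i=q_i/\mu_i\quad(i\in I).$$
We have $q_i=0$ for $i\notin I$. Hence, by (5), this triplet is admissible and its value is at least $F^*/c\ge F^*$. Lemma 3.1 gives the reverse inequality. □

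The characterization is now immediate.

**Theorem 3.1** *Let $X$ be a real vector space, $\gamma_1,\dots,\gamma_M$ finite gauges on $X$ (for instance, norms), $A_1,\dots,A_M$ nonempty convex subsets of $X$, and $\Phi$ a monotone norm on $\mathbb R^M$.*

1. *There is an admissible triplet $(I,\lambda,p)$ such that $M_\Phi(\mathcal A)=C_I(p)\cap D_I(\lambda)$.*
2. *Every admissible triplet with $C_I(p)\cap D_I(\lambda)\ne\emptyset$ satisfies $M_\Phi(\mathcal A)=C_I(p)\cap D_I(\lambda)$.*

**Proof:**
By Lemma 3.1, the equality holds for every admissible triplet of value $F^*$. Lemma 3.2 provides one, which proves part 1. In part 2, a point $x$ of the intersection satisfies $F^*\le F(x)=V\le F^*$, so again $V=F^*$. □

**Remark 3.1** Theorem 3.1 contains both parts of [NPRC00, Theorem 3.2]. That statement also asks that $p_i$ belong to the normal cone $N_{A_i}(y)$ for every $y\in\partial\sigma_i(p_i)$. This holds automatically. Indeed, $\partial\sigma_i(p_i)$ denotes there the set of points of $A_i$ at which $p_i$ attains its maximum over $A_i$, and these are exactly the points of $A_i$ at which $p_i$ is normal to $A_i$.

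We have not assumed that the sets are compact or closed, that they have empty intersection, that the norms are equivalent, or that an optimal solution exists.

**Remark 3.2** Suppose that every point has a nearest point in $A_i$, as happens when $\gamma_i$ is a norm and $A_i$ is compact for it. Then we recover the picture of $C_i(p)$ as a face plus a cone (compare [NPRC00, Theorem 3.1] and [HC26a, Proposition 4.3]). For $p\in B_i^o$,
$$C_i(p)=\{a\in A_i:\langle p,a\rangle=\sigma_i(p)\}+\{z:\langle p,z\rangle=\gamma_i(z)\}.$$
To see this, note that for every $a\in A_i$,
$$\langle p,x\rangle-\sigma_i(p)\le\langle p,x-a\rangle\le\gamma_i(x-a),$$
and that $d_i(x)$ lies between the two ends. If $x\in C_i(p)$ and $a$ is nearest to $x$, the ends agree, so $a$ is in the face and $x-a$ is in the cone. Conversely, these two memberships make the ends agree, and then $x\in C_i(p)$.

**Remark 3.3** In general normed spaces, some form of the Hahn–Banach theorem is unavoidable. Take $A_1=\{0\}$ and $A_2=\{a\}$ with $a\ne0$, a single norm $\gamma$, and the $l_1$-norm as $\Phi$. The minimum $F^*=\gamma(a)$ is attained. By (2), the triplet of part 1 has $-\lambda_2\langle p_2,a\rangle=\gamma(a)$, with $\lambda_2\le1$. Thus the theorem itself implies that every nonzero vector has a norming functional.

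## 4 Two classical problems as particular cases

We keep the assumptions of Theorem 3.1 and fix positive weights $\omega_1,\dots,\omega_M$.

### 4.1 The Weber problem

**Corollary 4.1** *Let $F=\sum_i\omega_id_i$. There are $p_i\in B_i^o$, $i\in\mathcal M$, with $\sum_i\omega_ip_i=0$ such that the optimal set is $\bigcap_{i\in\mathcal M}C_i(p_i)$. Every such family with a nonempty intersection gives the optimal set.*

**Proof:**
Here $\Phi(t)=\sum_i\omega_i|t_i|$ and $\Phi^o(\lambda)=\max_i|\lambda_i|/\omega_i$. The families in the statement correspond to the admissible triplets $(\mathcal M,\omega,p)$, and $D_{\mathcal M}(\omega)=X$. So the second claim is part 2 of Theorem 3.1.

For the first claim, take the triplet of Lemma 3.2, for which $\lambda_i\le\omega_i$. Put $p_i'=(\lambda_i/\omega_i)p_i$ for $i\in I$ and $p_i'=0$ otherwise. Then $(\mathcal M,\omega,p')$ is admissible and has the same value $F^*$, so Lemma 3.1 applies. □

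### 4.2 The minimax problem

**Corollary 4.2** *Let $F=\max_i\omega_id_i$. There are a nonempty $I\subseteq\mathcal M$, numbers $\theta_i>0$ and functionals $p_i\in B_i^o$, $i\in I$, with $\sum_{i\in I}\theta_i=1$ and $\sum_{i\in I}\theta_i\omega_ip_i=0$, such that the optimal set is*
$$C_I(p)\cap\{x:\omega_id_i(x)=F(x)\text{ for all }i\in I\}.$$
*Every such choice with a nonempty intersection gives the optimal set.*

**Proof:**
Here $\Phi(t)=\max_i\omega_i|t_i|$ and $\Phi^o(\lambda)=\sum_i|\lambda_i|/\omega_i$. Apply Theorem 3.1 with $\lambda_i=\theta_i\omega_i$. An average, with positive coefficients, of numbers not exceeding $F(x)$ equals $F(x)$ exactly when each of them does. This identifies $D_I(\lambda)$. □

**Remark 4.1** The coefficients $\theta_i$ do not appear in the statement of [NPRC00, Theorem 4.2], but they are needed. The function $\max\{2|x|,|x-3|\}$ on $\mathbb R$ has its minimum at $x=1$. This point lies in $C_1(p_1)$ only for $p_1=1$, and in $C_2(p_2)$ only for $p_2=-1$. Hence $\sum_{i\in I}\omega_ip_i\ne0$ for every nonempty $I$, whereas $\theta=(1/3,2/3)$ satisfies the condition above.

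## 5 Concluding remarks

The earlier proofs for demand sets discussed in Section 1 obtain the multipliers from a chain rule or from a general strong duality theorem. Here they come from one separating functional, and the rest is the equality case of (2).

Lemmas 3.1 and 3.2 also show that $F^*$ is the largest value of an admissible triplet, in agreement with the duality approach of [BW03]. When an optimal solution exists, the triplets that describe the optimal set are exactly those of largest value.

Our construction of the weights uses the homogeneity of $\Phi$ and of the $\gamma_i$. We make no claim about the more general convex compositions treated in [HC26b].
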